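# How Close to Optimal Is gLRU? The Worst-Case Loss of Caching One Chunk at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gLRU policy of Friedlander and Aggarwal adds one chunk of a file to the cache on each request, and evicts one chunk of the least recently used file. It has been compared with other heuristics by simulation. This paper compares it with the optimal policy, in steady state under independent requests. Suppose that files have at most $s$ chunks and that the cache holds $Ks$ chunks, $K\ge1$. The loss is the expected number of additional chunks missed per request, divided by $s$. We prove that, as $s\to\infty$, the worst loss over all popularity laws, file sizes and such caches lies between $0.237/\ln s$ and $(1+o(1))/\ln s$. The lower bound holds whenever $K/s\to\infty$. Caches with $K$ well below $s$ do much better, since the loss is always $O((K/s)^{1/12}\ln^2s)$. The results concern the exact policy and do not assume the characteristic time approximation.

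**Index Terms:** Caching, Least Recently Used, gLRU, independent reference model, coupling.

## I. Introduction

A cache in a content delivery network has to decide what to store without knowing how popular each file is. When requests are independent, the best decision is to keep the most popular files permanently [2]. The Least Recently Used (LRU) policy needs no popularity estimates, but its hit ratio can fall short of this optimum by a constant.

Friedlander and Aggarwal [1] proposed a variant for files divided into chunks, called gLRU. A request brings in only one more chunk, so a large file cannot displace many small ones at once. They derived an approximation for the cache contents and reported gains over LRU in simulations.

The number of chunks per file is a design choice. With one chunk, gLRU is LRU. With many, a file needs a long run of requests to enter the cache completely. We ask whether fine chunking alone makes the policy nearly optimal *for every popularity law and cache size*, and how fine the chunks must be.

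Under independent requests and in steady state, we show that it does and find the order of the worst-case loss. Consider files of $s$ chunks each and a cache with room for $K\ge1$ files.

- For large $s$, the proportion of chunks served from the cache is within $(1+o(1))/\ln s$ of the optimum, uniformly in the catalogue, the popularities and $K$.
- If also $K/s\to\infty$, the loss can exceed $0.237/\ln s$. A loss of at most $\epsilon$ for all cache sizes therefore takes $e^{\Theta(1/\epsilon)}$ chunks per file.
- The loss is $O((K/s)^{1/12}\ln^2 s)$. For a given $K$, it is therefore enough to use $K\cdot\mathrm{poly}(1/\epsilon,\ln 2K)$ chunks per file.

The slow logarithmic behavior thus ends, up to logarithmic factors, when a file has more chunks than the cache has room for files. Both upper bounds extend to unequal sizes, with the loss measured in units of the largest size.

Section II discusses earlier work, and Section III gives the model and the theorems. Section IV proves the upper bounds and Section V the lower bound. Section VI discusses consequences and Section VII concludes. Two coupling lemmas are proved in the appendices.

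## II. Related Work

**Analysis of LRU and gLRU:** The characteristic time approximation [3], [4] replaces the cache by one in which a file expires after a fixed idle time. Limit theorems support it for LRU [3], [5] and for the transient behavior of some variants [6]. The version for gLRU is derived heuristically in [1]. We use that expiry model as a comparison process in Section V.

**Approaching the Optimal Policy:** The closest results are those of Garetto, Leonardi and Martina [7]. Within the characteristic time approximation, they show that $q$-LRU and $k$-LRU tend to the optimal static policy as $q\to0$ and $k\to\infty$. These limits are taken for a fixed popularity law and have no uniform rate. Persistent-access caching is nearly optimal for large caches and Zipf-type laws [8]. Bounds for LRU that hold for all popularity laws appear in [9], [10], and take the form of miss ratios relative to an optimum. Online gradient ascent also adds a small fraction of the requested file and has vanishing average regret [11], but it evicts by a projection. We know of no earlier near-optimality guarantee for gLRU.

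**Coupling Methods:** Crandall and Tartar [12] observed that order-preserving maps that conserve mass do not expand $\ell^1$ distance. Our couplings follow this idea and the basic coupling of particle systems [13]. We prove the versions that we need.

## III. System Model and Problem Formulation

### A. System Parameters

There are finitely many files. File $i$ has $s_i\le s$ chunks, where $s\ge2$. Its requests form a Poisson process of rate $q_i>0$. These processes are independent and $\sum_iq_i=1$. The cache holds $C=Ks$ chunks, with $s\le C\le\sum_is_i$, and is always full.

Let $X_i$ be the number of cached chunks of file $i$. The file is *empty* if $X_i=0$ and *full* if $X_i=s_i$. Its *age* is the time since its last request, and a *gap* is an interval between two of its consecutive requests. For a set $J$ of files, $X(J)$ and $q(J)$ denote sums over $J$.

### B. Cache Replacement Policy

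A request for file $i$ makes it the youngest file. If it is not full, one chunk of it is admitted and one chunk of the oldest nonempty file is evicted. Since $C\ge s$, the evicted chunk belongs to another file.

The contents and the age order form a finite Markov chain. Requesting each file $s$ times in turn leads to the same state from every start, so the stationary law is unique. The chain observed at request times has the same stationary law. In steady state, the eviction rate of file $i$ equals its admission rate:

$$\text{eviction rate of } i=q_i\,\mathbb P(X_i<s_i)\le q_i.\tag{1}$$

### C. Problem Formulation

Define the steady-state loss

$$\ell=\frac1s\Big(\max_x\sum_iq_ix_i-\mathbb E\sum_iq_iX_i\Big),$$

where the maximum is over $0\le x_i\le s_i$ with $\sum_i x_i=C$. No policy that is ignorant of future requests serves more chunks per request, on average, than this maximum. For equal sizes $s$, the loss is the shortfall in the proportion of chunks served from the cache, the metric $p_c$ of [1]. In general that shortfall is $\ell s/\sum_iq_is_i$.

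Let $\Delta(s,K)$ be the supremum of $\ell$ over all systems with the given $s$ and $K$, and let $\Delta(s)=\sup_K\Delta(s,K)$.

**Theorem 1.** *We have*

$$0.237<\liminf_{s\to\infty}\Delta(s)\ln s\le\limsup_{s\to\infty}\Delta(s)\ln s\le1.$$

**Theorem 2.** *There is an absolute constant $c$ such that, for all $s\ge2$ and $K\ge1$,*

$$\Delta(s,K)\le c\,(K/s)^{1/12}\ln^2s.$$

**Theorem 3.** *If $s\to\infty$ and $K/s\to\infty$, then $\liminf\Delta(s,K)\ln s>0.237$. This holds already for files of equal size $s$ with two popularity values.*

## IV. Upper Bounds on the Loss

### A. Challenges for the Analysis

The approximation of [1] is $\mathbb P(X_i\ge k)\approx(1-e^{-q_it_C})^k$ for a constant $t_C$. For equal sizes, it suggests that a file passes from nearly empty to nearly full as $q_it_C$ crosses $\ln s+O(1)$, a window of relative width $1/\ln s$.

The approximation treats the eviction age as deterministic and ignores requests that arrive while a file is partly evicted. We cannot make either simplification, because our bounds include caches that hold only a few very long files. We instead compare the evictions of different files directly.

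### B. Reduction to a Popularity Threshold

For $\theta>0$, let $U=\{i:q_i>\theta\}$ and let $V$ be its complement. Put

$$D=\sum_{i\in U}(s_i-X_i),\qquad G=X(V),\qquad M=M_\theta=\min(D,G).$$

Thus $M$ counts the cache slots that could be moved from $V$ to $U$. Since $D-G=\sum_Us_i-C$, both $D-M$ and $G-M$ are nonnegative constants. We may assume that $U$ is nonempty, so that $\theta<1$, since otherwise $M=0$.

**Lemma 1.** *We have $\ell=s^{-1}\int_0^\infty\mathbb EM_\theta\,d\theta$. For every $\epsilon\in(0,1)$,*

$$\ell\le\epsilon+\frac1s+\frac1s\int_{\epsilon/K}^{(4\ln s)/K}\mathbb EM_\theta\,d\theta.\tag{2}$$

*Proof.* Every allocation satisfies $\sum_i q_ix_i=\int_0^\infty x(U)\,d\theta$. Filling the cache in order of popularity attains the largest possible value $x(U)=\min(C,\sum_Us_i)$ for all $\theta$ at once. Subtracting $X(U)$ gives $M$, which proves the identity.

Since $M\le C$, the range $\theta<\epsilon/K$ contributes at most $\epsilon$. Since $M\le D$, the range $\theta>(4\ln s)/K$ contributes at most $\sum q_i\mathbb P(X_i<s_i)$, summed over files with $q_i>(4\ln s)/K$. By (1), this is their total eviction rate.

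When a chunk of $i$ is about to be evicted, $i$ and the younger files hold $C+1$ chunks. At least $\lfloor K\rfloor\ge K/2$ other files have therefore been requested in the current gap. A gap contains that many requests with probability at most $(1-q_i)^{K/2}\le s^{-2}$, and it contains at most $s$ evictions from $i$. So the eviction rate of $i$ is at most $q_i/s$. ∎

### C. Caches with Room for Many Files

Fix a state $X$ at time $0$ and the subsequent requests. Let $\Pi_i(v)$ count the requests for $i$ in $(0,v]$, and let $\Pi=\sum_i\Pi_i$.

We define an auxiliary *protected system* with the same initial state and requests. A file becomes protected at its first request after time $0$. A request for a file that is not full adds one chunk and triggers a *withdrawal*. A withdrawal removes a chunk from the oldest nonempty unprotected file. If there is no such file, it adds one to a counter, initially zero.

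Let $R(v)$ be the counter at time $v$, and let $\sigma_i(v)$ be the number of chunks withdrawn from $i$ by then. Note that $\sum_i\sigma_i(v)\le\Pi(v)$. Let $R_i(v)$ be the counter when file $i$ and all its requests are deleted. The next lemma, proved in Appendix A, shows that the single process $R$ controls the evictions from every file.

**Lemma 2.**

(a) *$R(v)-\Pi_i(v)\le R_i(v)\le R(v)+\sigma_i(v)$.*

(b) *If $\Pi_i(v)=0$, then gLRU evicts at least $\min(X_i,R_i(v))$ chunks of $i$ in $(0,v]$.*

(c) *If $\Pi_i(v)=0$ and an extra request for $i$ is given to gLRU at time $0$, then the number evicted lies between $\min(X_i,R_i(v))$ and $\min(s,R_i(v))+1$.*

**Proposition 1.** *Fix $\delta\in(0,1/4)$. As $s\to\infty$, uniformly in $K\ge s^{1-\delta}$,*

$$\Delta(s,K)\le\frac{1+o(1)}{(1-2\delta)\ln s}.$$

*Proof.* Take $\epsilon=(\ln s)^{-3}$ and fix $\theta$ in the range of (2). Put

$$L=(1-2\delta)\ln s,\qquad a=L/\theta,\qquad b=(2\ln s)/\theta,\qquad\varphi=(M-\epsilon C)^+.$$

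The notation $\tilde O$ hides powers of $\ln s$, uniformly in the system and in $\theta$. We have $1/\theta=\tilde O(K)$, $b=\tilde O(C/s)$ and $e^{-L}\le s^{-1/2}$.

*Step 1: a balance inequality.* Let $\rho$ be the stationary rate of evictions from $U$, each weighted by the value of $\varphi$ just before the request that causes it. At a request, $M$ changes by the number of evictions from $U$ minus the number of admissions to $U$. If this change is $z\in\{-1,0,1\}$, then $\varphi^2/2$ increases by at most $\varphi z+1/2$. Admissions to $U$ occur at rate at least $\theta D/s\ge\theta\varphi/s$. Since $\varphi^2$ has zero mean drift,

$$\frac\theta s\,\mathbb E\varphi^2\le\rho+\frac12.\tag{3}$$

*Step 2: evictions from $U$.* Assign each eviction from $i\in U$ to the gap of $i$ that contains it. Gaps longer than $b$ occur at total rate at most $s^{-2}$, so they contribute at most $C/s$ to $\rho$.

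In the other gaps, replace each weight by the value of $\varphi$ just before the request that opened the gap. The error in a weight is at most the number of requests in the preceding $b$ time units. Hence $\rho$ changes by at most $b$. The Palm formula for Poisson processes now gives

$$\rho\le\sum_{i\in U}q_i\,\mathbb E[\varphi\,\mathcal E_i;\ \gamma_i\le b]+\tilde O(C/s).\tag{4}$$

Here $\varphi$ is evaluated in a stationary state at time $0$, a request for $i$ is then inserted, $\gamma_i$ is the time of the next request for $i$, and $\mathcal E_i$ counts the evictions from $i$ before $\gamma_i$.

We show that gaps shorter than $a$ are negligible. Let $Q$ be the initial content of the files of $V$ that are not requested in $(0,a]$. These files are older than $i$, so an eviction from $i$ before time $a$ requires $Q\le\Pi(a)+1$.

If $\varphi>0$, then $G>\epsilon C$. Given such an initial state, $Q$ is a sum of independent variables in $[0,s]$, with mean at least $m=\epsilon Ce^{-L}=\epsilon Ks^{2\delta}$. The Chernoff bound gives

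$$\mathbb P(Q\le m/2)\le e^{-m/(8s)}\le e^{-\epsilon s^\delta/8}.$$

The Poisson variable $\Pi(a)$ has mean $\tilde O(K)=o(m)$, so $\mathbb P(\Pi(a)+1\ge m/2)\le2^{1-m/2}$ for large $s$. Both probabilities are eventually below $s^{-2}$. The event $\gamma_i<a$ thus contributes $O(C/s)$ to (4).

For $a\le\gamma_i\le b$, apply Lemma 2(c). The pair $(\varphi,R_i)$ is independent of $\gamma_i$, so we can integrate over $\gamma_i$ and afterwards apply Lemma 2(a). The contribution is at most

$$\sum_{i\in U}q_i^2\int_a^be^{-q_iv}\,\mathbb E\big[\varphi\,\big(\min(s,R(v))+1+\sigma_i(b)\big)\big]\,dv.$$

For $q_i>\theta$ and $L\ge1$ we have $q_ie^{-q_ia}\le\theta e^{-L}$. The terms $1+\sigma_i(b)$ therefore contribute at most $Ce^{-L}(1+\theta b)$. We conclude that

$$\rho\le AI+\tilde O(Cs^{-1/2}),\tag{5}$$

where

$$A=\sum_{i\in U}q_i^2e^{-(q_i-\theta)a}\le\theta,\qquad I=\int_a^be^{-\theta v}\,\mathbb E[\varphi\min(s,R(v))]\,dv.$$

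*Step 3: evictions from $V$.* For $j\in V$, put $r_j=\max(q_j,\theta/2)$. Mark all requests for $j$, and add independent dummy marks so that the marks form a Poisson process of rate $r_j$. Count the evictions from $j$ between consecutive marks. Lemma 2(b) applies after a dummy mark and Lemma 2(c) after a request. By (1),

$$q_j\ge r_j^2\int_a^be^{-r_jv}\,\mathbb E\min(X_j,R_j(v))\,dv.$$

Since $X_j\le s$, Lemma 2(a) gives

$$\min(X_j,R_j(v))\ge\frac{X_j}s\min(s,R_j(v))\ge\frac{X_j}s\big(\min(s,R(v))-\Pi_j(v)\big).$$

Also $\mathbb E[X_j\Pi_j(v)]\le\theta b\,\mathbb EX_j$. Hence

$$\int_a^be^{-\theta v}\,\mathbb E[X_j\min(s,R(v))]\,dv\le s\,\frac{q_j}{r_j^2}e^{-(\theta-r_j)a}+be^{-L}\,\mathbb EX_j.$$

Summing over $j$ and using $\varphi\le G$, we get

$$I\le sB+Cbe^{-L},\qquad B=\sum_{j\in V}\frac{q_j}{r_j^2}e^{-(\theta-r_j)a}.\tag{6}$$

*Step 4: integration over $\theta$.* Equations (3), (5) and (6) give $\mathbb E\varphi^2\le s^2AB/\theta+\tilde O(C^2s^{-1/2})$. Taking square roots and using the arithmetic-geometric mean inequality,

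$$\frac{\mathbb EM}s\le\frac12\Big(\frac A{\theta^2}+\theta B\Big)+\epsilon K+\tilde O(Ks^{-1/4}).$$

The last two terms contribute $o(1/\ln s)$ to (2). For the others, substitute $z=q_i/\theta$ in the term of file $i$. Its contribution to $\int A\theta^{-2}d\theta$ is at most

$$q_i\int_1^\infty e^{-L(z-1)}dz=\frac{q_i}L.$$

Its contribution to $\int\theta B\,d\theta$ from $q_i\le\theta\le2q_i$ is at most

$$q_i\int_{1/2}^1z^{-3}e^{-L(1-z)}dz=(1+o(1))\frac{q_i}L.$$

The files with $q_i<\theta/2$ add at most $4e^{-L/2}/\theta$ to $\theta B$, and this integrates to $\tilde O(s^{-1/4})$. Since $\sum_iq_i=1$, we obtain $\ell\le(1+o(1))/L$. ∎

### D. Caches with Room for Few Files

When $K$ is small, evictions need not be confined to unusually long gaps. We use instead an exact comparison, proved in Appendix B.

**Lemma 3.** *Let $i\notin J$ and $q(J)\le q_i$. Run gLRU for $n$ requests from any state with $s_i-X_i\ge n$ and $X(J)\ge n$. Let $e_i$ count the evictions from $i$ after its first request. Let $e_J$ count the evictions from $J$ plus the requests for full files of $J$. Then $\mathbb Ee_i\le\mathbb Ee_J$.*

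*Proof of Theorem 2.* Put $\eta=(K/s)^{1/12}$. Since $\ell\le1$, we may assume $\eta\le1/2$. Take $\epsilon=\eta$ and fix $\theta<1$ in the range of (2). Then

$$1/\theta\le\eta^{11}s,\qquad K\le(4\ln s)/\theta,\qquad\eta^7s\ge1.$$

Let $n=\lceil\eta^7s\rceil$. Choose a multiple $W=wn$ of $n$ with $s/(\eta\theta)\le W\le2s/(\eta\theta)$. Run the stationary chain for $w$ blocks of $n$ requests. Time $k$ now means the end of the $k$th block, and $\mathbb E_k$ is the conditional expectation given the history up to then.

*Step 1: a common driving sequence.* Partition $V$ into groups. Each file with $q_j>\theta/2$ is its own group. The other files form *light* groups, each with popularity at most $\theta/2$ and initial content at most $s$. To form them, start from single files and merge two groups whenever both have popularity at most $\theta/4$ and content at most $s/2$. At most $4/\theta+2K+1$ light groups remain.

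A *unit* is either a file $i\in U$, with value $y=s_i-X_i$, or a group $J$, with value $y=X(J)$. There are $O(\theta^{-1}\ln s)$ units. The values of the two kinds sum to $D$ and $G$. Call a unit *active* at time $k$ if $y(k)\ge n$.

With $e_i$ counted in the next block, let $\mu_k$ be the maximum of $\mathbb E_ke_i$ over active $i\in U$, or zero if there is none. Define

$$S_0=0,\qquad S_{k+1}-S_k=\theta n-\mu_k\le\theta n.$$

Let $\tau_i(k)$ count the evictions from $i$ in that block before its first request there (all of them, if it has no request). By Lemma 3, active units of the two kinds satisfy, respectively,

$$\begin{aligned}\mathbb E_k[y(k+1)-y(k)]&\le-(S_{k+1}-S_k)-(q_i-\theta)n+\mathbb E_k\tau_i(k),\\ \mathbb E_k[y(k+1)-y(k)]&\le(S_{k+1}-S_k)-(\theta-q(J))n.\end{aligned}\tag{7}$$

*Step 2: error terms.* Each unit has a martingale, started at zero, with increments $y(k+1)-\mathbb E_ky(k+1)$. Define the error $\zeta$ of the unit as $2n$ plus twice the largest absolute value of this martingale up to time $w$. For $i\in U$, add $\sum_k\mathbb E_k\tau_i(k)$ to $\zeta$. For a light group, also let $\zeta'$ be the positive part of its total number of requests minus $\theta W$. Let $\zeta_*$ be the sum of all the $\zeta$ and $\zeta'$.

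We bound the parts of $\mathbb E\zeta_*$ as follows.

- In one block, the absolute changes of all values sum to at most $2n$. The final variances of the martingales thus sum to at most $4nW$. By the Doob and Cauchy–Schwarz inequalities, their maxima have total mean $O(\sqrt{nW\theta^{-1}\ln s})$.
- The sum $\sum_U\tau_i(k)$ is at most the number of requests needed to see every file of $U$. Its mean is at most $(1+\ln|U|)/\theta=O(\theta^{-1}\ln s)$, and there are $w\le2\eta^3s$ blocks.
- For each unit, $2n$ and $\mathbb E\zeta'\le\sqrt{\theta W}$ are $O(\eta^3s)$.

Together these give

$$\mathbb E\zeta_*=O(\eta^3\ln s)\,s/\theta.\tag{8}$$

*Step 3: pathwise contraction.* For all $k\le l\le w$ and $i\in U$,

$$y(l)\le\big(y(k)-(q_i-\theta)n(l-k)\big)^++\max_{k\le r\le l}(S_r-S_l)+\zeta.\tag{9}$$

If the unit is active at times $k,\dots,l-1$, this follows by summing (7). Otherwise, let $r-1$ be the last of these times at which it is inactive. Then $y(r)\le2n$, and we sum (7) from $r$. The same inequality holds for a group, with $\theta-q(J)$ in place of $q_i-\theta$ and $-S$ in place of $S$.

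Put $x=(l-k)/(6w)$. We use the inequality $(y-t)^+\le ye^{-t/\bar y}$, valid for $0\le y\le\bar y$ and $t\ge0$, to bound the first term of (9).

- For a single file with $|q_i-\theta|\ge\eta\theta$, take $\bar y=s$. The term is at most $e^{-x}y(k)$.
- For a light group, $\theta-q(J)\ge\theta/2$ and $y(k)\le3s/\eta+\zeta'$. The term is at most $e^{-x}y(k)+\zeta'$.
- For a file with $|q_i-\theta|<\eta\theta$, the term is at most $y(k)\le e^{-x}y(k)+(1-e^{-x})s$. Let $\nu$ be the number of these files.

Sum over $U$, and recall that $D-M$ is a nonnegative constant. This yields

$$M(l)-s\nu\le e^{-x}\big(M(k)-s\nu\big)+\zeta_*+|U|\max_{k\le r\le l}(S_r-S_l).\tag{10}$$

The last term vanishes if $S_l$ is the maximum of $S$ on $[k,l]$. If $S_l$ is the minimum, we sum over the groups instead and use $G$ in place of $D$. In that case too, (10) holds without its last term.

*Step 4: alternating extrema.* Let $k_0=0$. For $r\ge0$, let $k_{2r+1}$ maximize $S$ on $[k_{2r},w]$, and let $k_{2r+2}$ minimize $S$ on $[k_{2r+1},w]$. For $r\ge1$, the rise $S_{k_{2r+1}}-S_{k_{2r}}$ equals the range of $S$ on $[k_{2r},w]$. These rises are nonincreasing in $r$ and sum to at most $\theta W$. So the range on $[k_{2m},w]$ is at most $\theta W/m$.

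Inequality (10) holds for all intervals simultaneously. Apply it to the first $2m$ intervals and then to $[k_{2m},w]$. Since $|U|\le1/\theta$,

$$M(w)-s\nu\le e^{-1/6}\big(M(0)-s\nu\big)+(2m+1)\zeta_*+W/m.$$

Take $m=\lceil\eta^{-2}\rceil$. Stationarity and (8) give $\mathbb EM/s\le\nu+O(\eta\ln s)/\theta$.

File $i$ is counted in $\nu$ for a set of thresholds of length at most $3\eta q_i$. Also $\int d\theta/\theta=O(\ln s)$ over the range of (2), and $1/s\le\eta$. Hence $\ell=O(\eta\ln^2s)$. ∎

*Proof of Theorem 1.* Fix $\delta\in(0,1/4)$. Theorem 2 gives a loss of $o(1/\ln s)$ uniformly in $K\le s^{1-\delta}$, and Proposition 1 covers all larger $K$. Letting $\delta\to0$ proves the upper bound. The lower bound follows from Theorem 3. ∎

## V. Lower Bound on the Loss

This section proves Theorem 3. All limits are taken as $s\to\infty$ and $K/s\to\infty$.

### A. A Catalogue with Two Classes

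Define

$$f(u)=\frac{1-e^{-u}}u,\qquad u_1=\tfrac12,\quad u_2=4,\qquad a_1=1-f(u_1),\quad a_2=f(u_2).$$

Take $\lfloor K\rfloor$ files of class 1 and $\lfloor Ka_1/a_2\rfloor$ files of class 2, all of size $s$. We change the unit of time and request each file of class $j$ at rate $\lambda_j=1-\ln u_j/\ln s$.

For thresholds between the two normalized popularities, $M$ equals the number $D$ of missing class 1 chunks. Lemma 1 gives

$$\ell\ge(1+o(1))\frac{\ln8}{\ln s}\cdot\frac{a_2}{a_1+a_2}\cdot\frac{\mathbb ED}{sK}.\tag{11}$$

Numerically, $a_1a_2\ln8/(a_1+a_2)=0.2371\ldots$. It remains to prove that $\liminf\mathbb ED/(sK)\ge a_1$.

### B. Comparison with an Expiring Cache

Run the stationary system on the whole time axis. Fix $\delta\in(0,1/2)$ and put $h=\sqrt{s/K}$, so that $h\to0$ and $hK/s\to\infty$. Constants below may depend on $\delta$.

Let $H(t)$ be the age of the oldest nonempty file. It grows at unit rate and jumps only downward. By stationarity, its total variation on $[0,h]$ has mean $2h$. Averaging over levels gives a deterministic $T\in[\ln s+\delta,\ln s+2\delta]$ with

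$$\mathbb P\Big(\inf_{[0,h]}H\le T\le\sup_{[0,h]}H\Big)\le2h/\delta\to0.\tag{12}$$

Outside this event, either $H<T$ throughout $[0,h]$, which we call *low*, or $H>T$ throughout, which we call *high*.

Let $Z_i$ increase by one, up to $s$, at each request for $i$, and reset to zero when the age of $i$ reaches $T$. These processes are independent. For class $j$ and $k\le s$, we have $\mathbb P(Z_i\ge k)=(1-e^{-\lambda_jT})^k$. Therefore

$$\mathbb EZ_i/s=f\big(u_je^{-(T-\ln s)}\big)+o(1).\tag{13}$$

The function $f$ is strictly decreasing, and $f(u_1)+(a_1/a_2)f(u_2)=1$. By (13) and Chebyshev's inequality, with probability tending to one,

$$\sum_iZ_i-C=\Omega(sK).\tag{14}$$

In an interval of length $h$, each file resets with probability $\Theta(h/s)$. The number of resets thus has $L^2$ norm $O(hK/s)$. The change in $\sum_iZ_i$ has mean zero and variance $O(shK)$, so its mean absolute value is $o(hK)$.

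Write $w_i=(Z_i-X_i)^+$ and

$$\Lambda=\sum_i(X_i-Z_i)^+=\sum_iw_i+C-\sum_iZ_i.$$

The term $(X_i-Z_i)^+$ can increase only at a reset with $X_i>0$. We call such a reset *unmatched*. None occurs in $(0,h]$ on the low event. The term $w_i$ can increase only at an eviction from $i$ while $Z_i>0$. None occurs in $(0,h]$ on the high event.

Let $Y$ be the sum of $w_i(0)$ over the files that are requested in $(-T,-T+h]$ and not in $(-T+h,h]$. These files have $w_i(h)=0$. So $\sum_iw_i$ falls by at least $Y$ on the high event. On the low event $\Lambda$ does not increase. On the event in (12) it increases by at most $s$ times the number of resets, which contributes $o(hK)$ in mean by Cauchy–Schwarz. Since $\mathbb E\Lambda(h)=\mathbb E\Lambda(0)$,

$$\mathbb E[Y;\text{ high}]=o(hK).\tag{15}$$

We next bound $Y$ from below. A sum of independent variables in $[0,s]$ has variance at most $s$ times its mean. It is therefore at least half its mean, with probability tending to one, whenever the mean divided by $s$ tends to infinity. Each of the following holds with probability tending to one.

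1. By (14), $\sum_iw_i(-T)=\Omega(sK)$.
2. Each file is requested in $(-T,-T+h]$ with probability at least $h/2$, independently of the past and of the other files. The sum of $w_i(-T)$ over the requested files is thus $\Omega(hsK)$.
3. During that interval, a request lowers one $w_i$ by at most one and a reset lowers one by at most $s$. The total decrease has mean $O(hK)$. The sum of $w_i(-T+h)$ over the same files is thus still $\Omega(hsK)$.
4. Each of these files then has no request for a time $T$, independently, with probability $\Omega(1/s)$. In that case $w_i(0)\ge w_i(-T+h)$. Since $hK/s\to\infty$, we get $Y=\Omega(hK)$.

With (15), this shows that the high event has probability $o(1)$. By (12), the low event has probability $1-o(1)$. By Cauchy–Schwarz again, the stationary rate of unmatched resets is $o(K/s)$.

If $X_i>Z_i$, then the last reset of $i$ was unmatched and has been followed by fewer than $s$ requests for $i$. Receiving $s$ requests after a reset takes mean time $O(s)$. By Little's law, the mean number of files with $X_i>Z_i$ is $o(K)$, so $\mathbb E\Lambda=o(sK)$. Now (13) gives

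$$\frac{\mathbb ED}{sK}\ge1-f(u_1e^{-2\delta})-o(1).$$

Letting $\delta\to0$ and using (11) proves Theorem 3. ∎

## VI. Discussion

**Where the behavior changes.** The worst loss is $\Theta(1/\ln s)$ when $K/s\to\infty$. By Theorem 2, it is $o(1/\ln s)$ when $K\le s/(\ln s)^{37}$. The transition is thus at $K=s$, up to logarithmic factors.

**Fine chunks lead back to whole files.** Let $x^*$ fill the cache in order of popularity, and let $q_*$ be the popularity of the last file it uses. Then

$$\ell=\frac1s\sum_i|q_i-q_*|\,\mathbb E|X_i-x_i^*|.$$

For equal sizes and large $s$, files whose popularity differs from $q_*$ by a fixed factor are therefore nearly full or nearly empty, on average over requests. It is suggested in [1] that gLRU can make the cached amounts roughly proportional to the request rates. With fine chunks, it instead approaches a threshold rule.

**The one-chunk rule matters.** Take two files of even size $s$, with popularities $3/4$ and $1/4$. For $C=s$, LRU has loss $1/8$ whatever $s$ is. The accelerated policy gLRU($d$) of [1] also lacks the guarantee of Theorem 1. It adds $m^d$ chunks at the $m$th request since the file last left the cache. If $C=3s/2$, neither file ever leaves, so for $d>0$ every request eventually fills the requested file. The less popular file is then full a quarter of the time, and the loss is $1/16$ for every even $s$.

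## VII. Conclusions and Future Work

Under independent requests and in steady state, gLRU has worst-case loss $\Theta(1/\ln s)$ for files of at most $s$ chunks and caches of at least $s$ chunks. The loss is polynomially small in $s$ when $K\le s^{1-\delta}$ for a fixed $\delta>0$.

We have not determined the leading constant in Theorem 1, and we have not optimized the exponent $1/12$. The results concern the number of chunks served from the cache. Comparable guarantees for stall duration, and for popularities that change over time, remain to be found.

## Appendix A: Proof of Lemma 2

Let $z$ be the vector formed by the contents of the files other than $i$, together with minus the counter. We consider three operations on $z$: a withdrawal, a request, and a *free request*, which is a request without its withdrawal. The set of protected files depends only on the request sequence.

Each operation preserves the coordinatewise order $z\le z'$. For a withdrawal, consider the coordinate lowered in $z'$. If $z$ agrees with $z'$ there, the same coordinate is lowered in $z$. Otherwise the order survives the decrease. A free request clearly preserves the order. For a request, either the file is full in both vectors, or both add a chunk and withdraw, or it is full only in $z'$. In the last case $z$ is still at most $z'$ after adding its chunk, and its withdrawal only lowers it.

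No operation increases the sum of the coordinates of $z'-z$. Withdrawals lower both totals by one, requests preserve both, and a free request that adds to $z'$ also adds to $z$. Consequently, inserting one withdrawal into any sequence of operations raises the final counter by 0 or 1. Making one request free lowers it by 0 or 1.

(a) On the other files, the system containing $i$ is obtained from the system without $i$ by two kinds of change. The admissions of $i$ insert at most $\Pi_i(v)$ withdrawals. The $\sigma_i(v)$ requests whose withdrawals fall on $i$ become free. Making these changes one at a time gives both bounds.

(b) The claim is clear if $i$ is empty at time $v$. Otherwise no protected file has lost a chunk under gLRU, because $i$ is older. Then gLRU agrees with the protected system up to time $v$, and $R(v)=0$. By (a), the number of chunks evicted from $i$ is $\sigma_i(v)\ge R_i(v)$.

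(c) The extra request acts on the other files as at most one withdrawal. Afterwards $i$ is younger than every unprotected file and older than every file requested later. Until $i$ is empty, its evictions are therefore exactly the increments of the counter. If $X_i^+\in[X_i,s]$ is its content after the extra request, it loses $\min(X_i^+,r)$ chunks, where $R_i(v)\le r\le R_i(v)+1$. ∎

## Appendix B: Proof of Lemma 3

If $i$ is not requested, then $e_i=0$. Otherwise, condition on the history through its first request and count only later events. This can only reduce $e_J$. In the remaining steps, $i$ is never full when requested, and $J$ is never empty when an eviction is due.

Call the files outside $J\cup\{i\}$ *ordinary*. Construct a reference system $X'$ with the same ordinary files, initial contents and requests. Replace $i$ and $J$ by two files $\alpha$ and $\beta$ that never become empty or full.

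- A request for a file of $J$ is a request for $\beta$.
- A request for $i$ is, with probability $q(J)/q_i$, a request for $\alpha$. Otherwise it causes one eviction in the reference system and changes no ages.

Let $t(\cdot)$ and $t'(\cdot)$ denote last request times in the two systems. Initially give $\alpha$ and $\beta$ two distinct times, in uniformly random order, earlier than $t(i)$ and later than those of all other files. Then, at all times,

$$t'(\alpha)\le t(i),\qquad t(j)\le t'(\beta)\quad(j\in J),$$

and $t=t'$ on ordinary files. The reference system is symmetric in $\alpha$ and $\beta$, so their eviction counts satisfy $\mathbb Ee_\alpha=\mathbb Ee_\beta$. It is therefore enough to show that

$$\Phi=\sum_{l\text{ ordinary}}|X_l-X'_l|+(e_i-e_\alpha)+(e_\beta-e_J),$$

which starts at zero, never increases.

Split each step into its admission and its eviction. If neither system evicts, $\Phi$ is unchanged. If exactly one evicts, the request is for a full file of $J$, or for an ordinary file that is full in exactly one system. In both cases $\Phi$ first falls by one, and the eviction raises it by at most one.

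Suppose that both systems evict, the real one from $u$ and the reference one from $u'$. The admissions leave $\Phi$ unchanged. If $u$ and $u'$ are the same ordinary file, so do the evictions. Otherwise each eviction changes $\Phi$ by $\pm1$, and we must exclude two increases.

The real eviction increases $\Phi$ only if $u=i$, or if $u$ is ordinary with $X_u\le X'_u$. Put $\hat u=\alpha$ or $\hat u=u$, respectively. This file is nonempty in the reference system.

The reference eviction increases $\Phi$ only if $u'=\beta$, or if $u'$ is ordinary with $X'_{u'}\le X_{u'}$. Let $\hat u'$ be a nonempty file of $J$ or $u'$ itself, respectively. This file is nonempty in the real system.

Each system evicts from its oldest nonempty file, and $\hat u\ne u'$. Two increases would therefore give

$$t(u)\le t(\hat u')\le t'(u')<t'(\hat u)\le t(u),$$

a contradiction. Hence $\Phi\le0$, so $e_i-e_J\le e_\alpha-e_\beta$. Taking expectations proves the lemma. ∎
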